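# Steering Gossip over Non-Holonomic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a weighted gossip process on $n$ agents, one pair of neighbors at a time replaces its states by prescribed weighted averages. The limit is known to be independent of the order of the pairs exactly when the weights are holonomic. We determine how much control the order gives when they are not. Suppose that some cycle violates holonomy, however slightly, and that at least one update matrix is nonsingular. We prove that the order alone can then steer any $n-2$ of the $n-1$ degrees of freedom of the limit, exactly and throughout an open set. In particular, the Hausdorff dimension of the set of limits jumps from $0$ to at least $n-2$. We characterize when it exceeds $n-2$, and we show that the last degree of freedom is decided by the step sizes. No genericity or separation hypothesis is needed.

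## 1 Introduction

Gossip algorithms bring a network to agreement through pairwise exchanges [2]. If each pair takes the arithmetic mean, the final value is the mean of the initial states, whatever the order of the exchanges. Chen, Belabbas and Liu [1] considered arbitrary, possibly asymmetric, weights. The final value is then $p^\top x(0)$, where the probability vector $p$ may depend on the order. They proved that it does not depend on the order if and only if the weights are *holonomic*, meaning that certain ratios multiply to one around every cycle.

Holonomy is a system of equations, so on a graph with cycles almost every choice of weights violates it. For such weights, the argument of [1] exhibits two orders with different limits. This raises three questions about the set $\Lambda$ of all possible vectors $p$. (1) Can a scheduler, who chooses the order but not the weights, attain every consensus value in some interval? (2) How many degrees of freedom of $p$ can it control at once, and does this number depend on how many cycles are defective? (3) When does it control all of them?

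One might expect a single defective cycle to produce a set of small dimension, especially when the updates are strongly contracting. We show that this is not so. If at least one update matrix is nonsingular, then every linear projection of $\Lambda$ onto $n-2$ dimensions has nonempty interior. If all are singular, the same holds with $n-3$. The number $n-2$ is optimal: $\Lambda$ has zero volume whenever a matching polynomial of the graph has no zero in $[0,1]$. On the other hand, for nonsingular updates, slowing down any one edge sufficiently gives $\Lambda$ itself an interior point.

The number $n-2$ has a simple origin. The scheduler may repeat an edge as often as it likes. The number of repetitions carries an unbounded amount of information, yet the repetitions contract only one direction. The main work is to turn this information into exact control of all the other directions.

Earlier work on these models has mostly sought conditions under which the limit set is small. Belabbas and Chen [3] study order-independent limits for updates on triangles. Bayram, Belabbas and Başar [4] allow vector states and zero weights, and identify families of schedules with finitely many limit points. They also note, citing examples in [3], that limit sets of matrix products can be continua. A general theory of infinite matrix products is developed in [5].

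The set $\Lambda$ resembles a self-affine set. The dimension [6] and the interior [7] of such sets have been studied for almost every choice of translations. For specific systems, dimension formulas are known in the plane under separation hypotheses [8, 9] and, by recent work of Li, Pan and Zhang [10], in every dimension under Zariski density and the strong open set condition. Projections are treated in [10, 11]. In our setting the individual maps are not contractions, their translations cannot be varied freely, and disjoint edges commute, which creates exact overlaps. We prove the required covering directly, for every choice of non-holonomic weights.

We borrow three ideas. The covering criterion comes from the theory of blenders [12, 13]. We use the existence of loxodromic elements in Zariski dense semigroups [14]. Our upper bound is a covering argument in the manner of Falconer [6], combined with counting results from [15, 16].

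Section 2 states the results, Section 3 proves them, and Section 4 concludes.

**Notations and conventions.** The graph $G=(V,E)$ is simple and connected, with nodes $v_1,\dots,v_n$ and $n\ge3$. A *word* is a finite sequence of edges. It is *spanning* if its edges contain a spanning tree. An infinite sequence is *spanning* if it contains infinitely many disjoint spanning strings, and *$m$-spanning* if all its strings of length $m$ are spanning.

We write $\mathbf e_i$ for the standard basis vectors, $\mathbf 1$ for the vector of ones, and $\Delta$ for the simplex of probability vectors. We put
$$X=\{y\in\mathbb R^n:\mathbf 1^\top y=1\},\qquad Z=\{y\in\mathbb R^n:\mathbf 1^\top y=0\}.$$
The group of affine bijections of an affine space $H$ is $\operatorname{Aff}(H)$. Hausdorff measure and dimension are denoted by $\mathcal H^s$ and $\dim$.

## 2 Main Results

### 2.1 Local stochastic matrices and the limit set

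Each edge $e=(v_i,v_j)$ carries weights $a_{ij},a_{ji}\in(0,1)$. Its *local stochastic matrix* $A_e$ agrees with the $n\times n$ identity except in rows and columns $i,j$, where it equals
$$\begin{bmatrix}1-a_{ij}&a_{ij}\\ a_{ji}&1-a_{ji}\end{bmatrix}.$$
Put $\lambda_e:=\det A_e=1-a_{ij}-a_{ji}$. We call $e$ *regular* if $\lambda_e\neq0$ and *singular* otherwise. On a singular edge, the two agents leave the exchange with the same value.

The weights are *holonomic* if the product of the ratios $a_{ij}/a_{ji}$ along every oriented cycle is $1$. For a word $w=e_1\cdots e_t$, let $P_w:=A_{e_t}\cdots A_{e_1}$. We use two facts from [1].

**(F1)** For every infinite spanning sequence $\gamma=e_1e_2\cdots$, the products $P_{e_1\cdots e_t}$ converge to $\mathbf 1p_\gamma^\top$ for some $p_\gamma\in\Delta$. The convergence argument in [1, Section 3.4] does not use holonomy.

**(F2)** There is a probability vector $q$ with $q_ia_{ij}=q_ja_{ji}$ on every edge if and only if the weights are holonomic. In that case $q$ is unique and positive, and $p_\gamma=q$ for all spanning $\gamma$ [1, Sections 3.2 and 3.4]. This applies to every tree.

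**Definition 1.** The *limit set* $\Lambda$ is the set of vectors $p_\gamma$, where $\gamma$ ranges over the infinite spanning sequences. The subset obtained from $m$-spanning sequences is $\Lambda_m$.

### 2.2 Statement of the main results

#### 2.2.1 Steering the consensus value

Set
$$d:=\begin{cases}n-2&\text{if at least one edge is regular},\\ n-3&\text{if all edges are singular}.\end{cases}$$

**Theorem 1.** *Suppose that the weights are not holonomic and that $d\ge1$. Let $L$ be any $d\times n$ matrix whose rows, together with $\mathbf 1^\top$, are linearly independent. Then, for some $m$, the set $L\Lambda_m$ has nonempty interior in $\mathbb R^d$.*

If the rows of $L$ are viewed as initial states, then $Lp_\gamma$ lists the consensus values that the one schedule $\gamma$ produces from them. Suitable choices of $L$ give the following.

**Corollary 2.** *Under the hypotheses of Theorem 1:*

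1. *For every nonconstant $x(0)$, the attainable consensus values contain an interval.*
2. *For any $d$ agents, the corresponding entries of $p_\gamma$ can be prescribed simultaneously throughout a nonempty open subset of $\mathbb R^d$.*

**Remark 1.** The targets are attained exactly, by $m$-spanning schedules. A single defective triangle suffices, even if the rest of the graph is an arbitrarily large tree attached to it.

#### 2.2.2 The dimension of the limit set

Let $G_{\rm reg}$ be the graph on $V$ formed by the regular edges.

**Theorem 3.** *Suppose that the weights are not holonomic.*

1. *If $G_{\rm reg}$ is connected and its weights are not holonomic, then $\dim\Lambda>n-2$.*
2. *Otherwise, $d\le\dim\Lambda\le n-2$. In particular, $\dim\Lambda=n-2$ if some edge is regular.*

Thus, for nonsingular matrices, $\Lambda$ is either a point or a set of codimension less than one in $\Delta$.

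#### 2.2.3 The last degree of freedom

For $\theta\in(0,1]$, define
$$\mathsf m_\theta(s):=\sum_{E'}(-s)^{|E'|}\prod_{e\in E'}|\lambda_e|^\theta,$$
where $E'$ ranges over the matchings of $G$, including the empty one. Let $d_{\max}$ be the maximum degree of $G$.

**Theorem 4.** *If $\mathsf m_\theta$ has no zero in $[0,1]$, then $\mathcal H^{n-2+\theta}(\Lambda)=0$. Moreover, if $\bar\lambda\in(0,1)$ and $|\lambda_e|\le\bar\lambda$ for all $e$, then*
$$\dim\Lambda\le n-2+\frac{\log\big(4(d_{\max}-1)\big)}{\log(1/\bar\lambda)}.$$

**Theorem 5.** *Suppose that all edges are regular and that the weights are not holonomic. Fix any edge $e$ and replace $A_e$ by $(1-\tau)I+\tau A_e$. For every sufficiently small $\tau>0$, the resulting limit set has nonempty interior in $X$.*

**Remark 2.** Scaling the pair $(a_{ij},a_{ji})$ preserves its ratio, and can make $\lambda_e$ any number in $(0,1)$. Hence, for any fixed non-holonomic ratios, there are nonsingular matrices with $\dim\Lambda$ arbitrarily close to $n-2$, and others for which $\Lambda$ has interior. In particular, $n-2$ cannot be increased in Theorem 1.

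## 3 Analysis and Proofs of Theorems

Through Section 3.5, we assume that the weights are not holonomic and that $d\ge1$. We put $k:=n-d\in\{2,3\}$.

### 3.1 Projections associated with subtrees

Let $B_w:=P_w^\top=B_{e_1}\cdots B_{e_t}$. These matrices preserve $X$, $Z$ and $\Delta$, and do not increase the $\ell^1$-norm. By (F1),
$$B_{e_1\cdots e_t}\,y\to p_\gamma\ \text{ uniformly on bounded subsets of }X,\qquad p_{w\gamma}=B_wp_\gamma. \tag{1}$$
Let $\mathcal M$ be the Euclidean closure of the set of all $B_w$, including the identity. It is a semigroup of column-stochastic matrices.

For $e=(v_i,v_j)$, put
$$z_e:=\mathbf e_i-\mathbf e_j,\qquad \ell_e(y):=\frac{a_{ij}y_i-a_{ji}y_j}{a_{ij}+a_{ji}}.$$
Then $B_e^r=I-(1-\lambda_e^r)z_e\ell_e$. Hence the projection $\Pi_e:=I-z_e\ell_e$ belongs to $\mathcal M$.

Fix a spanning tree $T$, containing a regular edge if there is one. Let $q$ be its vector from (F2). Orthogonality will refer to the inner product $\langle x,y\rangle:=\sum_i x_iy_i/q_i$, and $\operatorname{pr}_u$ denotes the orthogonal projection onto $\mathbb Ru$. For an edge $e$ of $T$, we have $\Pi_e=I-\operatorname{pr}_{z_e}$.

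We identify a subtree $K$ of $T$ with its node set, and let $Z_K$ consist of the vectors of $Z$ supported on $K$. Let $\Pi_K$ redistribute the total mass on $K$ in proportion to $q$, leaving the other entries unchanged. This is the orthogonal projection with kernel $Z_K$. It belongs to $\mathcal M$, by (F1) and (F2) applied to $K$. Set
$$H_K:=\Pi_KX,\qquad W_K:=\Pi_KZ.$$
Thus $H_K=q+W_K$, and it has dimension $n-|K|$.

Let $g=(v_i,v_j)$ be any edge of $G$ with $v_i\in K$ and $v_j\notin K$. Put $u:=\Pi_Kz_g$ and $q(K):=\sum_{v_l\in K}q_l$. Then
$$\Pi_K\Pi_gy=y-\ell_g(y)u\quad(y\in H_K),\qquad \nu:=\ell_g(u)=\frac{a_{ij}\,q_i/q(K)+a_{ji}}{a_{ij}+a_{ji}}\in(0,1). \tag{2}$$
In particular, $\Pi_K\Pi_g$ is invertible on $H_K$. If $g$ belongs to $T$, then
$$\Pi_K\Pi_g\Pi_K=\Pi_K-\nu\operatorname{pr}_u. \tag{3}$$

**Lemma 1.** *Let $K,K'$ be subtrees of a subtree $T'$, both with two nodes or both with three. Then some product of projections $\Pi_{K''}$, with $K''\subseteq T'$, maps $H_K$ bijectively onto $H_{K'}$. If $K$ and $K'$ differ in one node, then $\Pi_{K'}$ does so.*

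*Proof.* Suppose first that $K$ and $K'$ differ in one node. A vector in $W_K\cap Z_{K'}$ vanishes at the node of $K\setminus K'$. Being proportional to $q$ on $K$, it vanishes on all of $K$. It is then supported on a single node and has sum zero, so it is zero. Thus $\Pi_{K'}$ is injective on $H_K$, and the dimensions agree.

The general case follows by composition, because the line graph of $T'$ is connected, and so is the line graph of that line graph. ∎

We call the maps in Lemma 1 *slides*.

**Lemma 2.** *Let $L$ be as in Theorem 1, and let $K$ be a subtree with $k$ nodes. There is $C\in\mathcal M$ such that $LC$ maps $H_K$ bijectively onto $\mathbb R^d$.*

*Proof.* The space $Y:=Z\cap\ker L$ has dimension $k-1$. By Lemma 1, it suffices to find a $k$-node subtree $K'$ and $C\in\mathcal M$, injective on $W_{K'}$, with $CW_{K'}\cap Y=0$.

The functionals $\ell_e$, for $e$ in $T$, have no common nonzero root in $Z$. Choose a tree edge $e_0$ such that $\ell_{e_0}$ does not vanish identically on $Y$. If $k=2$, take $K'=e_0$ and $C=I$.

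If $k=3$, let $y$ span $Y\cap W_{e_0}$. Choose a shortest sequence $e_0,\dots,e_r$ of tree edges, consecutive ones adjacent, with $\ell_{e_r}(y)\ne0$. The matrix $C:=\Pi_{e_0}\cdots\Pi_{e_{r-1}}$ fixes $y$ and maps $W_{e_{r-1}}$ bijectively onto $W_{e_0}$. For $K':=e_{r-1}\cup e_r$, the subspace $W_{K'}\subset W_{e_{r-1}}$ does not contain $y$. Hence $CW_{K'}\subset W_{e_0}$ does not contain $y$, and so it meets $Y$ trivially. ∎

### 3.2 Holonomy and Zariski density

For a subtree $K$ with $k$ nodes, let $\Sigma_K$ be the set of invertible maps of the form $\Pi_KC|_{H_K}$ with $C\in\mathcal M$. It is a semigroup, because $\Pi_K\in\mathcal M$. The next result is the only place where the failure of holonomy enters the proof of Theorem 1.

**Proposition 6.** *The semigroup $\Sigma_K$ is Zariski dense in $\operatorname{Aff}(H_K)$.*

*Proof.* The Zariski closure of a subsemigroup of a linear algebraic group is a group [14, Chapter 6]. Call this group $\mathcal G_K$ and its Lie algebra $\mathfrak g_K$. Take $q$ as the origin of every $H_K$.

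If $\phi:H_K\to H_{K'}$ and $\psi:H_{K'}\to H_K$ are slides, then $\psi\Sigma_{K'}\phi\subseteq\Sigma_K$. In particular $\psi\phi\in\Sigma_K$. It follows that
$$\phi^{-1}\mathcal G_{K'}\phi\subseteq\mathcal G_K. \tag{4}$$

We claim that, for every subtree $T'\supseteq K$,
$$\mathfrak g_K\supseteq\mathfrak{gl}(W_K\cap Z_{T'}), \tag{5}$$
where endomorphisms are extended by zero on the orthogonal complement $W_{T'}$. Slides inside $T'$ preserve $Z_{T'}$ and fix $q$ and every vector of $W_{T'}$. By (4), it is therefore enough to verify (5) for one $K\subseteq T'$.

We use induction on $|T'|$. The case $|T'|=k$ is trivial. Let $T''$ be obtained from $T'$ by adding a tree edge $g=(v_i,v_j)$ with $v_i\in T'$. Choose $K\subseteq T'$ containing $v_i$, and put $u:=\Pi_Kz_g$ and $Y:=W_K\cap Z_{T'}$. Then
$$W_K\cap Z_{T''}=Y\oplus\mathbb Ru.$$
By (3), $\Sigma_K$ contains $I-(1-s)\operatorname{pr}_u$ for infinitely many $s$. Hence $\operatorname{pr}_u\in\mathfrak g_K$. If $Y=0$, the induction step is complete.

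Otherwise, $Y$ contains $\Pi_K\mathbf e_i-\mathbf e_l$ for any $v_l\in T'\setminus K$. This vector is not orthogonal to $u$, since $\langle u,y\rangle=y_i/q_i$ on $Y$. Split $Y\oplus\mathbb Ru$ into $Y$ and its orthogonal complement. With respect to this splitting, all four blocks of $\operatorname{pr}_u$ are nonzero. The two off-diagonal blocks are its components in the $\pm1$ eigenspaces of the bracket with the orthogonal projection onto $Y$, so each belongs to $\mathfrak g_K$. Bracketing them with $\mathfrak{gl}(Y)$ gives all off-diagonal blocks. Subtraction from $\operatorname{pr}_u$ then gives the remaining diagonal entry. This proves (5). Taking $T'=T$, we obtain $\mathfrak g_K\supseteq\mathfrak{gl}(W_K)$.

By (F2), some edge $g$ outside $T$ satisfies $\ell_g(q)\neq0$. There is a $k$-node subtree $K$ containing exactly one endpoint of $g$. Indeed, if the endpoints are at distance at least $k$ in $T$, take the first $k$ nodes of the path joining them. Otherwise $k=3$, $n\ge4$, and this path has three nodes. Take its middle node, a fourth node adjacent to the path, and an endpoint that makes the three nodes connected.

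For this $K$, formula (2) shows that $\sigma:=\Pi_K\Pi_g|_{H_K}$ belongs to $\Sigma_K$ and that $\sigma q\ne q$. Thus $\mathfrak g_K$ contains both vector fields $y\mapsto y-q$ and $y\mapsto y-\sigma q$. Their difference is a nonzero translation, and brackets with $\mathfrak{gl}(W_K)$ give all translations. Hence $\mathcal G_K$ has full dimension. Since the affine group is Zariski irreducible, $\mathcal G_K=\operatorname{Aff}(H_K)$. By (4), the same holds for every $K$. ∎

### 3.3 A covering property

**Definition 2.** A finite family of affine bijections $\sigma_1,\dots,\sigma_r$ *covers* a nonempty bounded open set $U$ if $\overline U\subseteq\bigcup_i\sigma_i(U)$.

This property persists under small perturbations of the maps. Indeed, $\overline U$ is a union of compact sets $U_i$ with $\sigma_i^{-1}(U_i)\subset U$.

The following lemma is the central step. Its only "digits" are zero and the powers of one number $\lambda$. Nevertheless, they can compensate for contraction by any fixed amount in any number of directions.

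**Lemma 3.** *Given $\lambda,\mu\in(0,1)$ and $d\ge1$, there is an integer $Q$ with the following property. Let $M=\operatorname{diag}(\mu_1,\dots,\mu_d)$, with $1>\mu_1>\dots>\mu_d\ge\mu$. Suppose that none of the numbers $\log\mu_i/\log\lambda$ is rational with denominator less than $Q$. Then, for some $N$, finitely many of the maps*
$$y\longmapsto M^Ny+\sum_{j=0}^{N-1}t_jM^j\mathbf 1,\qquad t_j\in\{0\}\cup\lambda^{\mathbb Z}, \tag{6}$$
*cover an open box.*

*Proof.* Put $\beta:=\log(1/\lambda)$ and $\kappa:=1/(33(\beta+1))$. Choose $\epsilon\in(0,1/4)$, and then $Q$, such that
$$\epsilon^{\kappa/2}\le\tfrac12\mu^{3d},\qquad \exp(\beta/Q)\le1+\epsilon/8.$$
Now let $M$ be given. Take $N=3dR$, where the integer $R$ is large in terms of all the preceding data.

*Step 1: assigning indices to coordinates.* A positive diagonal change of coordinates leaves $M$ unchanged and turns $M^j\mathbf 1$ into $\omega(j):=(s_i\mu_i^j)_{i=1}^d$. Put $b_i:=3R(d-i)$. Choose the factors $s_i$ so that $\omega_i(b_i)=\omega_{i+1}(b_i)$ for $i<d$. The sets
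$$J_i:=\{b_i+R,\dots,b_i+2R-1\},\qquad 1\le i\le d,$$
are disjoint subsets of $\{0,\dots,N-1\}$. We have $\omega_{l+1}(j)/\omega_l(j)=(\mu_{l+1}/\mu_l)^{j-b_l}$. It follows that
$$\omega_l(j)\le\chi^R\,\omega_i(j)\qquad(j\in J_i,\ l\ne i), \tag{7}$$
where $\chi:=\max_l\mu_{l+1}/\mu_l<1$. If $d=1$, put $\chi:=0$.

*Step 2: approximating a number with two indices.* Divide $\mathbb R/\beta\mathbb Z$ into $Q$ equal half-open arcs. The *class* of $x>0$ is the arc containing $\log x$, and the class of $j\in J_i$ is that of $\omega_i(j)$. If $j$ and $x$ have the same class, then
$$|t\,\omega_i(j)-x|\le\epsilon x/8\quad\text{for some }t\in\lambda^{\mathbb Z}.$$

The numbers $\log\omega_i(j)$ form an orbit of a circle rotation whose order is infinite or at least $Q$. Such an orbit visits each arc with frequency at least $1/(2Q)$. For large $R$, each class therefore contains at least $R/(4Q)$ indices of $J_i$.

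Suppose that at most $\kappa R$ indices of $J_i$ have already been used. Call a class *depleted* if it has fewer than two unused indices. For $R\ge8Q$, a depleted class contains at least $R/(8Q)$ used indices. Hence at most $8\kappa Q$ classes are depleted.

Fix $x>0$. The numbers in $[x/3,2x/3]$ whose class is depleted have logarithmic measure at most
$$8\kappa\beta\,\lceil(\log2)/\beta\rceil\le8\kappa(\beta+1)=8/33.$$
Their Lebesgue measure is thus at most $16x/99<x/6$. Consequently, there is $x'\in[x/3,2x/3]$ such that neither $x'$ nor $x-x'$ has a depleted class. We obtain distinct unused $j,j'\in J_i$ and $t,t'\in\lambda^{\mathbb Z}$ with
$$|t\,\omega_i(j)+t'\omega_i(j')-x|\le\epsilon x/8. \tag{8}$$

*Step 3: reducing a remainder.* Let $r\in[s,4s]^d$ for some $s>0$. For each $i$, apply (8) with $x=r_i-2\epsilon s$, and subtract from $r$ the resulting $2d$ vectors of the form $t\,\omega(j)$.

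In coordinate $i$, the error from (8) is at most $\epsilon s/2$. By (7), the terms chosen for the other coordinates contribute at most $5d\chi^Rs$, which is at most $\epsilon s/2$ for large $R$. The new remainder therefore lies in $[\epsilon s,4\epsilon s]^d$.

This procedure uses two indices from each $J_i$, so it can be performed $\lfloor\kappa R/2\rfloor$ times. Starting from any $r\in[1,4]^d$, it leaves a remainder whose entries are at most
$$4\epsilon^{\kappa R/2-1}\le\frac4\epsilon\,2^{-R}\mu^N<\frac12\mu^N.$$
Set $t_j=0$ for all unused indices.

In the new coordinates, let $U:=(2,3)^d$. For $y\in\overline U$ and large $R$, the vector $r:=y-\frac52M^N\mathbf 1$ lies in $[1,4]^d$. The procedure gives $y-\sum_jt_j\omega(j)\in M^NU$. By compactness, finitely many of the maps (6) cover $U$. ∎

We also need the theorem that the loxodromic elements of a Zariski dense subsemigroup of a semisimple group are Zariski dense [14, Proposition 6.11 and Theorem 6.36]. Applied to $\mathrm{PGL}_d(\mathbb R)$, it gives the following statement, which is trivial for $d=1$.

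**(F3)** Given a Zariski dense subsemigroup of $\mathrm{GL}_d(\mathbb R)$ and a nonzero homogeneous polynomial on matrices, the semigroup contains a matrix at which the polynomial is nonzero and whose eigenvalues are real and have distinct moduli.

**Proposition 7.** *Let $\Gamma\subset\operatorname{Aff}(\mathbb R^d)$ be a Zariski dense semigroup. Assume that its elements are strict contractions in a common norm and map a nonempty compact set $\Omega$ into itself. Let $u\neq0$, let $\xi$ be a nonconstant affine function, and put*
$$F_t(y):=y+t\,\xi(y)u.$$
*Suppose that there are $S\in\Gamma$ and $\lambda\in(0,1)$ such that $SF_{\lambda^j}\in\Gamma$ for all large $j$. Then finitely many elements of $\Gamma$ cover an open set.*

*Proof.* By density, some element of $\Gamma$ has its fixed point outside $\{\xi=0\}$. A high power $\sigma$ of this element maps $\Omega$ into $\{\xi\ne0\}$. The set $\sigma\Gamma S$ is again a Zariski dense semigroup.

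Let $\xi_0$ be the linear part of $\xi$. Apply (F3) to the linear parts of $\sigma\Gamma S$ and the polynomial
$$\det[u,Mu,\dots,M^{d-1}u]\cdot\det[\xi_0;\xi_0M;\dots;\xi_0M^{d-1}].$$
We obtain $\Phi\in\sigma\Gamma S$ whose linear part $M$ has real eigenvalues $\nu_i$ of distinct moduli. In an eigenbasis, all coordinates $u_i$ and $\xi_{0,i}$ are nonzero. The fixed point of $\Phi$ lies in $\sigma\Omega$, so $\xi$ does not vanish there.

Put $\Phi_{s,t}:=\Phi F_s\Phi F_t$. This map belongs to $\Gamma$ whenever each of $s,t$ is zero or a sufficiently high power of $\lambda$. The linear part of $\Phi_{s,0}$ is
$$M_s=M^2+s\,Mu\,\xi_0M.$$
For small $s$, its eigenvalues $\mu_i(s)$ are simple and lie in $(0,1)$. They satisfy
$$\mu_i(0)=\nu_i^2,\qquad \mu_i'(0)=\nu_i^2u_i\xi_{0,i}\ne0.$$

Take $Q$ from Lemma 3 with $\mu=\frac12\min_i\nu_i^2$. Each $\mu_i(s)$ is strictly monotone near zero, and a bounded interval contains only finitely many rationals with denominator less than $Q$. Hence the eigenvalues of $M_s$ satisfy the hypotheses of Lemma 3 for $s=\lambda^j$ and all large $j$. For such $s$, by continuity, $u$ has no zero coordinate in an eigenbasis of $M_s$, and $\xi$ is nonzero at the fixed point of $\Phi_{s,0}$. Fix one such $s$.

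Move the origin to that fixed point, and scale the eigenbasis so that $\xi(0)M_su=\mathbf 1$. Since $\Phi_{s,t}(y)=M_sy+t\,\xi(y)M_su$, we have
$$\tau^{-1}\Phi_{s,\tau t}(\tau y)\longrightarrow M_sy+t\mathbf 1\qquad\text{as }\tau\to0.$$
Let $\tau$ tend to zero through the powers of $\lambda$. Composing $N$ of these maps, we see that each map (6), with $M_s$ in place of $M$, is a limit of maps $y\mapsto\tau^{-1}\Psi(\tau y)$ with $\Psi\in\Gamma$.

Lemma 3 provides finitely many maps (6) that cover a box $U$. Since covering persists under perturbation, finitely many elements of $\Gamma$ cover $\tau U$ for small $\tau$. ∎

### 3.4 Proof of Theorem 1

We first select a subtree $K$ with $k$ nodes and words $\delta_j$, for $j\ge1$.

- If $k=2$, let $K=e$ be a regular edge of $T$. Let $\delta_j$ consist of $2j$ copies of $e$. Put $z:=z_e$ and $\lambda:=\lambda_e^2$.
- If $k=3$, let $K$ consist of two adjacent edges $e,f$ of $T$, and let $\delta_j:=(ef)^je$. Put $z:=\Pi_ez_f$ and $\lambda:=1-\ell_f(z)$.

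Write $\Pi:=\Pi_K$, $H:=H_K$ and $\ell(y):=\langle z,y\rangle/\langle z,z\rangle$. In both cases $\lambda\in(0,1)$, the vector $z\in Z_K$ has no zero entry on $K$, and $\ell$ vanishes on $H$. Moreover,
$$D_j:=B_{\delta_j}=\Pi+\lambda^jz\ell. \tag{9}$$
For $k=3$, this follows from (3), since $B_e=\Pi_e=\Pi+\operatorname{pr}_z$ and $B_f=\Pi_f$.

**Proposition 8.** *After changing the sign of $z$ if necessary, there exist an open set $U\subset H$ with $\overline U\subset\Delta$, spanning words $h_1,\dots,h_r$, and $c>0$ such that:*

1. *the maps $\Pi B_{h_i}|_H$ cover $U$;*
2. *$\ell\ge c$ on each set $B_{h_i}\Delta$.*

*Proof.* Choose a tree edge $g$ with exactly one endpoint in $K$. By (2), the map $S_0:=\Pi\Pi_g|_H$ is invertible. Since $z$ is nonzero at that endpoint, both $\ell_g(z)$ and $\ell(z_g)$ are nonzero. Therefore
$$\Pi\Pi_gz=-\ell_g(z)\,\Pi z_g\neq0.$$
Also, the function $\xi(y):=\ell(\Pi_gy)=-\ell(z_g)\ell_g(y)$ is nonconstant on $H$, by (2). Formula (9) now gives
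$$\Pi\Pi_gD_j\Pi_g|_H=S_0^2F_{\lambda^j}, \tag{10}$$
where $F_t(y)=y+t\,\xi(y)u$ for some nonzero $u\in W_K$.

By Proposition 6, we can choose $\sigma=\Pi C|_H\in\Sigma_K$ such that no eigenvalue of its linear part is a root of unity of order at most $n$, and such that its fixed point $y_\sigma$ satisfies $\xi(y_\sigma)\ne0$. These eigenvalues are eigenvalues of the column-stochastic matrix $\Pi C$. By Perron–Frobenius theory, they all have modulus less than one.

It follows that $\Pi_g(\Pi C)^l\to\Pi_gy_\sigma\mathbf 1^\top$ as $l\to\infty$. For large $l$, the matrix $C_0:=\Pi_g(\Pi C)^l\in\mathcal M$ thus has three properties:

- It is a strict $\ell^1$-contraction on $Z$.
- The functional $\ell$ has a constant sign on $C_0\Delta$, which we take to be positive.
- The map $\sigma_0:=\Pi C_0|_H=S_0\sigma^l$ is invertible.

Proposition 7 applies to $\Gamma:=\sigma_0\Sigma_K$, with $\Omega:=H\cap\Delta$ and $S:=\sigma_0S_0^2$, by Proposition 6 and (10). It gives matrices $C_i\in\mathcal M$ such that the maps $\Pi C_0C_i|_H$ cover an open set $U$. These maps are contractions preserving $\Omega$. Iterating the covering therefore shows that $\overline U\subseteq\Omega$.

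Finally, approximate each $C_0C_i$ by a matrix $B_{h_i}$. If the approximations are close enough, both assertions hold and each $B_{h_i}$ is a strict $\ell^1$-contraction on $Z$. Such a word $h_i$ is spanning. Otherwise, $B_{h_i}$ would preserve the $\ell^1$-norm of $\mathbf e_a-\mathbf e_b$ for nodes $v_a,v_b$ in different components of the graph formed by its edges. ∎

For $\eta>0$, let $\mathcal R_\eta$ be the set of affine maps $\rho:X\to H$ that are the identity on $H$ and satisfy $\max_{x\in\Delta}\|\rho x-\Pi x\|_1\le\eta$.

Fix $\eta$ so small that, for every $\rho\in\mathcal R_\eta$, the maps $\rho B_{h_i}|_H$ cover $U$ and have uniformly bounded inverses. If $\sigma:=\rho B_{h_i}|_H$, then
$$\rho':=\sigma^{-1}\rho B_{h_i}D_j \tag{11}$$
is the identity on $H$. By (9), it differs from $\Pi$ by $O(\lambda^j)$, uniformly in $\rho$ and $i$. Fix $j=j_0$ so large that $\rho'$ always belongs to $\mathcal R_\eta$, and put $w_i:=h_i\delta_{j_0}$.

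**Algorithm 1.** Start from a pair $(\rho,y)\in\mathcal R_\eta\times\overline U$ and repeat:

- **Step 1.** Choose $i$ such that $\sigma:=\rho B_{h_i}|_H$ satisfies $y':=\sigma^{-1}y\in U$.
- **Step 2.** Append $w_i$ to the schedule.
- **Step 3.** Replace $(\rho,y)$ by $(\rho',y')$, with $\rho'$ as in (11).

**Lemma 4.** *Let $m:=2\max_i|w_i|$. Started from $(\rho_0,y_0)$, Algorithm 1 produces an $m$-spanning sequence $\gamma$ with $\rho_0(p_\gamma)=y_0$.*

*Proof.* Every string of length $m$ contains a complete word $w_i$, so $\gamma$ is $m$-spanning. Let $w$ be the schedule after $t$ iterations, let $(\rho_t,y_t)$ be the current pair, and let $\sigma^{(1)},\dots,\sigma^{(t)}$ be the maps chosen in Step 1. By induction,
$$\rho_0B_w=\sigma^{(1)}\cdots\sigma^{(t)}\rho_t,\qquad y_0=\sigma^{(1)}\cdots\sigma^{(t)}y_t.$$
Since $\rho_ty_t=y_t$, we get $\rho_0B_wy_t=y_0$. The points $y_t$ lie in $\Delta$, so $B_wy_t\to p_\gamma$ by (1). ∎

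*Proof of Theorem 1.* Invertibility is an open condition, so Lemma 2 gives a word $h$ for which $\sigma:=LB_h|_H$ is a bijection onto $\mathbb R^d$. By (9), the map $\rho:=\sigma^{-1}LB_hD_j$ belongs to $\mathcal R_\eta$ for large $j$. Lemma 4 gives $\rho(\Lambda_m)\supseteq U$, and hence
$$LB_{h\delta_j}\Lambda_m\supseteq\sigma(U).$$
By (1), $B_{h\delta_j}\Lambda_m\subseteq\Lambda_{m'}$ for $m':=m+|h\delta_j|$. Thus $L\Lambda_{m'}$ contains the open set $\sigma(U)$. ∎

### 3.5 Proofs of Theorems 3 and 5

*Proof of Theorem 3.* The bound $\dim\Lambda\ge d$ follows from Theorem 1, and is trivial when $d=0$.

Consider the second assertion. If $\gamma=we\gamma'$ with $e$ singular, then $p_\gamma\in B_w\Pi_eX$. This is an affine subspace of dimension at most $n-2$, and there are countably many such subspaces. Spanning sequences with no singular edge exist only if $G_{\rm reg}$ is connected. In that case its weights are holonomic by assumption, so all these sequences have the same limit. Therefore $\dim\Lambda\le n-2$.

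For the first assertion, we may discard the singular edges. Then $k=2$, and $x=\Pi x+\ell(x)z$ for all $x\in X$. Thus, for $\rho\in\mathcal R_\eta$,
$$\rho D_j=\Pi+\lambda^j(\rho-\Pi)\in\mathcal R_\eta.$$
Choose $j_1$ so that $|\ell|\le c/2$ on $D_{j_1}\Delta$.

Before each iteration of Algorithm 1, we now make a binary choice. Either we do nothing, or we append $\delta_{j_1}$ to the schedule and replace $\rho$ by $\rho D_{j_1}$. The proof of Lemma 4 remains valid, with a larger $m$. Starting from $(\Pi,y)$ with $y\in U$, we obtain a point of $\Lambda\cap\Pi^{-1}(y)$ for every infinite binary sequence.

Suppose that two binary sequences first differ in position $t+1$. Their points have the form $B_wp$ and $B_wp'$, where $w$ consists of $t$ blocks from the finite list $w_i$, $\delta_{j_1}w_i$. By Proposition 8, one of $\ell(p),\ell(p')$ is at least $c$, while the other is at most $c/2$. All block matrices are invertible. Hence the two points are at distance at least $c'b^t$, for constants $c'>0$ and $b\in(0,1)$ independent of $y$.

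Send each of these points to the real number with the corresponding binary expansion. This map is onto $[0,1]$ and is Hölder continuous with exponent $\alpha:=\log2/\log(1/b)$. Consequently, $\mathcal H^\alpha(\Lambda\cap\Pi^{-1}(y))$ is bounded below by a positive constant for $y\in U$. Eilenberg's inequality [17, Theorem 7.7] gives
$$\int_H^*\mathcal H^\alpha\big(\Lambda\cap\Pi^{-1}(y)\big)\,dy\le\mathrm{const}\cdot\mathcal H^{n-2+\alpha}(\Lambda).$$
Therefore $\dim\Lambda\ge n-2+\alpha$. ∎

*Proof of Theorem 5.* After a preliminary replacement of the same kind, we may assume that $\lambda_e>0$. Choose $T$ to contain $e$, and apply Proposition 8 with $K=e$. Put
$$E_s:=\Pi+sz\ell,\qquad O:=\{y+sz:\ y\in U,\ b<s<2b\},$$
where $b>0$ is small. The set $O$ is open in $X$.

For sufficiently small $b$, the maps $y'\mapsto\Pi B_{h_i}(y'+\frac32bz)$ still cover $U$, and
$$\ell\big(B_{h_i}(y'+\tfrac32bz)\big)>2b\qquad(y'\in U).$$
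Given $y+sz\in\overline O$, we can therefore find $i$ and $x\in B_{h_i}O$ with $\Pi x=y$ and $\ell(x)>2b$. Then $E_{s/\ell(x)}x=y+sz$. This shows that the open sets $E_sB_{h_i}O$, with $0<s<1$, contain $\overline O$ in their union. By compactness, finitely many of the maps $E_sB_{h_i}$ cover $O$.

The transpose of the modified matrix on $e$ is $E_{1-\tau(1-\lambda_e)}$. As $\tau\to0$, its positive powers approximate every $E_s$ with $0<s<1$, including the original matrix $B_e=E_{\lambda_e}$. Hence, for all small $\tau$, the matrices of finitely many spanning words in the modified system cover $O$.

Iterating this covering, we write any $x\in O$ as $B_{u_1}\cdots B_{u_t}x_t$ for every $t$, where $u_1,u_2,\dots$ are among these words and $x_t\in O$. By (1), $x=p_\gamma$ for $\gamma=u_1u_2\cdots$. ∎

### 3.6 Proof of Theorem 4

Call two words equivalent if one is obtained from the other by repeatedly exchanging consecutive disjoint edges. Equivalent words have the same matrix $B_w$. The Cartier–Foata identity [15] states that, as formal power series,
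$$\sum_{[w]}s^{|w|}\,|\det B_w|^\theta=\frac1{\mathsf m_\theta(s)}, \tag{12}$$
where the sum ranges over equivalence classes. The coefficients are nonnegative. If $\mathsf m_\theta$ has no zero in $[0,1]$, Pringsheim's theorem therefore shows that the series converges at $s=1$.

For each $t$, the set $\Lambda$ is contained in the union of the sets $B_w\Delta$, with one word from each class of length $t$. Put $\delta:=|\det B_w|$. If $\delta=0$, then $B_w\Delta$ lies in a hyperplane of $X$ and is $\mathcal H^{n-2+\theta}$-null.

Otherwise, $B_w\Delta$ is a convex subset of $\Delta$ of volume $O(\delta)$. By Steiner's formula, its $\delta$-neighborhood in $X$ also has volume $O(\delta)$. It can therefore be covered by $O(\delta^{-(n-2)})$ balls of radius $\delta$, with constants depending only on $n$. The radii tend to zero uniformly as $t\to\infty$, so
$$\mathcal H^{n-2+\theta}(\Lambda)\le\mathrm{const}\cdot\liminf_{t\to\infty}\sum_{[w]:\,|w|=t}|\det B_w|^\theta=0.$$

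For the second assertion, we use the Heilmann–Lieb theorem [16]: the zeros of the unweighted polynomial $\sum_{E'}(-s)^{|E'|}$ are real and at least $1/(4(d_{\max}-1))$. By comparison with the unweighted series, (12) converges at $s=1$ whenever
$$\bar\lambda^\theta<\frac1{4(d_{\max}-1)}.$$
Taking the infimum of such $\theta\le1$ gives the stated bound. If there is no such $\theta$, that bound is at least $n-1$ and holds trivially. ∎

## 4 Conclusions

Holonomy separates two extreme behaviors of weighted gossip. When it holds, the schedule has no effect on the limit. When it fails and at least one update is nonsingular, the schedule controls all but at most one of the limit's degrees of freedom. For nonsingular updates, the remaining one can be lost or gained by changing the step sizes while keeping every ratio $a_{ij}/a_{ji}$ fixed.

Three points are not settled here. When all edges are singular, Theorem 3 locates the dimension only between $n-3$ and $n-2$. We have not estimated the size of the open sets or the length of the words in Algorithm 1. Finally, it would be interesting to know whether the condition on $\mathsf m_1$ in Theorem 4 gives the exact threshold for zero volume for typical weights.
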